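# On the Rank of Optimal Solutions to Low-rank and Sparse Matrix Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to estimate a matrix that is both low-rank and sparse is to minimize a squared loss over the positive semidefinite cone, with an entrywise $\ell_1$ penalty and a bound or penalty on the trace. Fast algorithms for this problem compute SVDs whose rank is that of the *optimal solution*, which in practice is identified with the rank $r$ of the *signal*. We determine when this identification is correct.

For $r=1$ it is correct at every level of the $\ell_1$ penalty, provided the trace penalty dominates the noise. For $r\ge2$ it fails even without noise. For a signal with random isotropic factors and a small $\ell_1$ penalty we find the limiting rank of the solution exactly. If the trace bound equals the trace of the signal and $r\ge7$, this rank is $r(r+1)(r+2)/6$. We also show that the worst-case rank in dimension $n$, with $\ell_1$ weight $\lambda$ and trace weight $\mu$, is $\Theta(\min\{n,\,r+\lambda^2n^2/\mu^2\})$ for every $r\ge2$. Finally, restricting to rank $r$ costs at most a factor $\sqrt r$ in $\lambda$, and this factor is asymptotically optimal.

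## 1 Introduction

This paper concerns the low-rank and sparse covariance estimator of Richard, Savalle and Vayatis [13]. Given a symmetric observation $M=YY^\top+E$ with $Y\in\mathbb R^{n\times r}$, it solves

$$\min_{X\succeq0,\ \operatorname{tr}X\le\tau}\ \tfrac12\|X-M\|_F^2+\lambda\|X\|_1,\tag{1}$$

where $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\lambda,\tau>0$. Its penalized form is

$$\min_{X\succeq0}\ f_{\lambda,\mu}(X):=\tfrac12\|X-M\|_F^2+\lambda\|X\|_1+\mu\operatorname{tr}X.\tag{2}$$

Each problem has a unique solution, denoted $X^*$. The solution of (1) solves (2) when $\mu\ge0$ is a Lagrange multiplier of the trace constraint.

Problem (1) is the leading example of Garber and Kaplan [6]. They replace projections by a *weak proximal oracle*, which needs only an SVD of rank $\operatorname{rank}(X^*)$. The same parameter governs their later extragradient method [7], and the cost of each oracle call in Garber's recent complexity theory for such methods [5]. These works take $\operatorname{rank}(X^*)$ as given. The experiments in [6, 7] set the SVD rank to $r$, and [6] motivates this by the closeness of $X^*$ to $YY^\top$. Yet Table 1 of [6] already reports an average rank of about 2.5 for a noisy rank-one signal.

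Existing theory says little about this rank. The oracle inequality of [13] controls only the Frobenius error. The limitations of combined penalties found by Oymak et al. [12] concern the number of measurements, and Drusvyatskiy, Vavasis and Wolkowicz [4] study the faces of the combined norm ball. Guillot, Khare and Rajaratnam [9] describe how entrywise functions change rank, but the solution map of (2) is not entrywise.

The closest results concern the semidefinite relaxation of sparse PCA, which has a linear loss. Amini and Wainwright [1] prove that it has a rank-one solution in a spiked model, and Krauthgamer, Nadler and Vilenchik [11] show that sampling noise can destroy this property. Del Pia and Zhou [3] obtain a rank-one solution, under mild conditions, when the input is a rank-one matrix plus a multiple of the identity.

When $\lambda=0$, the solution of (2) never has larger rank than $M$. We therefore ask the following.

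*What does the $\ell_1$ penalty itself do to the rank? If the input has rank $r$, what is the rank of $X^*$?*

Table 1 summarizes the answer. To our knowledge, neither the exact rank nor a tight worst-case bound was previously known for this estimator.

| Input | Tuning | $\operatorname{rank}(X^*)$ |
|---|---|---|
| At most one eigenvalue above $\mu$ | any $\lambda$ | at most $1$ |
| Random, $r\ge2$ | $\mu=\nu\lambda s$, small $\nu$ | explicit, of order $\nu^{-(2-2/r)}$ |
| Random, $r\ge7$ | $\tau=\operatorname{tr}(YY^\top)$ | exactly $\binom{r+2}{3}$ |
| Worst case, noiseless, $r\ge2$ | any $\lambda,\mu$ | $\Theta(\min\{n,\,r+\lambda^2n^2/\mu^2\})$ |

*Table 1: Summary of results. Random inputs follow Assumption 1, and $s$ is the number of nonzero rows of $Y$.*

Throughout, $\operatorname{eig}_i(A)$ is the $i$-th largest eigenvalue of a symmetric matrix $A$, and $A_+$ is its projection onto the positive semidefinite cone. We write $\|A\|_2$ for the spectral norm and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. "W.h.p." means with probability tending to one.

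### 1.1 Organization of this paper

Section 2 explains the mechanism behind the results and states them. Section 3 contains the proofs. Section 4 gives consequences for methods based on low-rank SVDs.

## 2 Optimality Conditions and Results

### 2.1 The importance of the sign pattern

A matrix $X\succeq0$ solves (2) if and only if there is a symmetric $Z$, with $|Z_{ij}|\le1$ and $Z_{ij}X_{ij}=|X_{ij}|$ for all $i,j$, such that

$$N:=X-M+\lambda Z+\mu I\succeq0,\qquad NX=0.\tag{3}$$

In particular,

$$X^*=(M-\lambda Z-\mu I)_+.\tag{4}$$

Thus negative eigenvalues of the sign matrix $Z$ can become positive eigenvalues of $X^*$. The sign matrix of $yy^\top$ is positive semidefinite, which suggests that rank one is safe. The sign matrix of a rank-two Gram matrix can have many negative eigenvalues.

The difficulty is that $Z$ depends on the unknown solution. For small $\lambda$ it is close to the sign matrix of the signal, whose spectrum is described by spherical harmonics. This yields the exponent $2-2/r$ in Table 1, which is only $1$ for $r=2$. The worst-case exponent $2$ needs a different argument. We show that a certain circulant solution has many exact zeros, and then apply an uncertainty principle.

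### 2.2 Outline of main results

**Theorem 1 (rank one, and the price of rank $r$).** *Suppose that at most $r\ge1$ eigenvalues of $M$ exceed $\mu$. Then, for every $\lambda>0$,*

$$\min_{X\succeq0,\ \operatorname{rank}X\le r}f_{\lambda/\sqrt r,\,\mu}(X)\ \le\ \min_{X\succeq0}f_{\lambda,\mu}(X).\tag{5}$$

*In particular, if $r=1$ then $\operatorname{rank}(X^*)\le1$. If $r\ge16$ is a power of $4$, the factor $\sqrt r$ in (5) cannot be replaced by $\sqrt r-\sqrt2$.*

For random inputs we consider a sequence of problems indexed by $s\to\infty$, with $r\ge2$ fixed and $n\ge s$ arbitrary.

**Assumption 1.**

- $M=YY^\top+E$, and the rows of $Y$ vanish outside a set $S$ of size $s$.
- The rows in $S$ are independent copies of a fixed rotation-invariant vector $y\in\mathbb R^r$, with $\Pr(y=0)=0$ and $\mathbb E\|y\|^2<\infty$.
- $\lambda\to0$, at any rate.
- $E$ is symmetric, $\|E\|_\infty\le\lambda$ w.h.p., and $\|E_{SS}\|_2/(\lambda s)\to0$ in probability. The case $E=0$ is allowed.

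Let $u$ be uniform on the unit sphere of $\mathbb R^r$. For odd $\ell$ define

$$a_1=\mathbb E|u_1|,\qquad a_{\ell+2}=-\frac{\ell}{\ell+r}\,a_\ell.\tag{6}$$

The negative terms are those with $\ell\in\mathcal L:=\{3,7,11,\dots\}$. For $\ell\in\mathcal L$ put

$$b_\ell=-a_\ell,\qquad d_\ell=\binom{\ell+r-1}{r-1}-\binom{\ell+r-3}{r-1}.$$

Finally, let $\gamma=(\mathbb E\|y\|)^2/\mathbb E\|y\|^2\in(0,1]$ and $t_*=-r(\gamma a_1+b_3)<0$.

**Theorem 2 (random inputs).** *Let Assumption 1 hold.*

*(i) In Problem (2), suppose $\mu/(\lambda s)\to\nu<\infty$. If $\nu>0$ is not one of the $b_\ell$, then w.h.p.*

$$\operatorname{rank}(X^*)=k_r(\nu):=r+\sum_{\ell\in\mathcal L:\ b_\ell>\nu}d_\ell.$$

*As $\nu\to0$ we have $k_r(\nu)=\Theta_r(\nu^{-(2-2/r)})$. If $\nu=0$, the rank tends to infinity in probability.*

*(ii) In Problem (1), let $\tau=\operatorname{tr}(YY^\top)+t\lambda s$ with $t$ fixed. Then w.h.p. the rank equals $r$ if $t<t_*$, and is at least $\binom{r+2}3$ if $t>t_*$. If $t=0$ and $r\ge7$, then w.h.p.*

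$$\operatorname{rank}(X^*)=\binom{r+2}{3}.$$

For example, a signal of rank 10 whose trace is known exactly produces a solution of rank 220. The proof shows that each extra eigenvalue is of order $\lambda s$, which is also the order of the whole error $\|X^*-YY^\top\|_F$.

For the worst case, put $\rho=\lambda n/\mu\in(0,\infty]$. Let $\mathcal R(n,r,\rho)$ be the largest rank of the solution of (2) over all $M\succeq0$ of rank at most $r$. By scaling, it depends on $\lambda$ and $\mu$ only through $\rho$.

**Theorem 3 (worst case).** *We have $\mathcal R(n,1,\rho)=1$. There is a universal $c_0>0$ such that, for all $2\le r\le n$ and all $\rho$,*

$$c_0\min\{n,\,r+\rho^2\}\ \le\ \mathcal R(n,r,\rho)\ \le\ \min\{n,\,r+\rho^2\}.$$

The upper bound is a routine eigenvalue count. The lower bound shows that a noiseless input of rank two can give a solution of rank $\Omega(n)$, even when $\mu$ is as large as $\lambda\sqrt n$.

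## 3 Analysis

The first lemma allows us to discard rows that carry no signal.

**Lemma 1 (support).** *Suppose $|M_{ij}|\le\lambda$ for all $(i,j)\notin S\times S$. Then the solution of (1) or (2) vanishes outside $S\times S$, and its remaining block solves the same problem with input $M_{SS}$.*

*Proof.* Setting all rows and columns outside $S$ to zero preserves semidefiniteness and does not increase the trace. It does not increase the remaining terms either, because $\frac12x^2-M_{ij}x+\lambda|x|\ge0$ whenever $|M_{ij}|\le\lambda$. The claim follows from uniqueness. ∎

### 3.1 Rounding to rank $r$

The next inequality is a relative of the classical Kadec–Snobar bound $\sqrt r$ on projection constants.

**Lemma 2 (approximate monotonicity).** *If $0\preceq X'\preceq X$ and $\operatorname{rank}X'\le r$, then $\|X'\|_1\le\sqrt r\,\|X\|_1$.*

*Proof.* A zero row of $X$ is also a zero row of $X'$, so we may assume there are none. Let $D$ be diagonal with $D_{ii}=\sum_j|X_{ij}|$. Diagonal dominance gives $X\preceq D$. Hence $C=D^{-1/2}X'D^{-1/2}$ satisfies $0\preceq C\preceq I$ and has rank at most $r$, so $\|C\|_F\le\sqrt r$. By Cauchy–Schwarz,

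$$\|X'\|_1=\sum_{i,j}\sqrt{D_{ii}D_{jj}}\,|C_{ij}|\le(\operatorname{tr}D)\|C\|_F\le\sqrt r\,\|X\|_1.\qquad∎$$

*Proof of Theorem 1.* Write $M-\mu I=AA^\top-B$ with $A\in\mathbb R^{n\times r}$ and $B\succeq0$. Then

$$f_{\lambda,\mu}(X)-\tfrac12\|M\|_F^2=\tfrac12\|X\|_F^2+\langle B,X\rangle-\operatorname{tr}(A^\top XA)+\lambda\|X\|_1.\tag{7}$$

Given $X\succeq0$, let $\Pi$ be the orthogonal projection onto the range of $X^{1/2}A$. Let $X'=X^{1/2}\Pi X^{1/2}$, which is the Nyström approximation of $X$ with sketch $A$. It has rank at most $r$ and satisfies $0\preceq X'\preceq X$ and $X'A=XA$.

Passing from $X$ to $X'$ therefore does not increase the first two terms on the right of (7), and leaves the third unchanged. Lemma 2 now gives $f_{\lambda/\sqrt r,\mu}(X')\le f_{\lambda,\mu}(X)$, which proves (5). For $r=1$ and $X=X^*$, uniqueness gives $X^*=X'$.

For sharpness, let $r\ge16$ be a power of 4. There are $r/2$ orthonormal bases of $\mathbb R^r$ such that vectors from different bases have inner product $\pm r^{-1/2}$ [2]. Let $M$ be the Gram matrix of these $n=r^2/2$ vectors. Take $\mu=0$ and $\lambda=1-\sqrt{2/r}$. At $X=\sqrt{2/r}\,I$, expression (7) equals $-r/2$.

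Now let $\lambda'=\lambda/(\sqrt r-\sqrt2)=r^{-1/2}$. All off-diagonal entries of $M$ are at most $\lambda'$ in absolute value. Hence every $X\succeq0$ of rank at most $r$ satisfies

$$f_{\lambda',0}(X)-\tfrac12\|M\|_F^2\ge\tfrac12\|X\|_F^2-(1-\lambda')\operatorname{tr}X\ge-\tfrac r2(1-\lambda')^2>-\tfrac r2.\qquad∎$$

Semidefiniteness is essential for the rank-one statement. Without it, and with $\mu=0$, the solution is the entrywise soft-thresholding of $M$. For the rank-one input $M_{ij}=2^{i+j}$ and $\lambda=2^n$, this matrix is anti-triangular and nonsingular.

### 3.2 Random inputs

In this subsection Assumption 1 holds and limits of random quantities are in probability. By Lemma 1 we may take $n=s$. Let $y_i$ be the rows of $Y$, and define

$$K=\tfrac1s\operatorname{sign}(YY^\top).$$

Let $P$ be the orthogonal projection onto the range of $Y$, and let $Q=I-P$. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ list the numbers $b_\ell$, $\ell\in\mathcal L$, with $b_\ell$ repeated $d_\ell$ times.

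We use a classical consequence of the Funk–Hecke and Rodrigues formulas (see [8, Chapter 3]). Under the uniform probability measure on the sphere, the kernel $\operatorname{sign}\langle u,v\rangle$ acts on spherical harmonics of degree $\ell$ as multiplication by $0$ for even $\ell$, and by the number $a_\ell$ in (6) for odd $\ell$. For $\ell\in\mathcal L$ this eigenspace has dimension $d_\ell$. The definitions give

$$b_\ell=\Theta_r(\ell^{-r/2}),\qquad d_\ell=\Theta_r(\ell^{r-2}).\tag{8}$$

The next proof follows the truncation method of Koltchinskii and Giné [10].

**Lemma 3 (spectrum of the sign matrix).** *We have $\operatorname{tr}(PK)\to r\gamma a_1$, and $\operatorname{eig}_i(-QKQ)\to b_{(i)}$ for every fixed $i$.*

*Proof.* Put $m_2=\mathbb E\|y\|^2$. Since $Y^\top Y/s\to(m_2/r)I$, we have $\|P-\frac r{m_2s}YY^\top\|_F\to0$. Also $\|K\|_F\le1$. The law of large numbers for U-statistics gives

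$$\operatorname{tr}(PK)=\frac r{m_2s^2}\sum_{i,j}|\langle y_i,y_j\rangle|+o(1)\ \to\ \frac r{m_2}(\mathbb E\|y\|)^2a_1=r\gamma a_1.$$

Evaluate an orthonormal basis of the degree-$\ell$ harmonics at the points $y_i/\|y_i\|$, and divide by $\sqrt s$. Call the resulting matrix with $s$ rows $\Phi_\ell$. For a fixed odd $q\ge3$, let $K_q=\sum_{\ell\le q}a_\ell\Phi_\ell\Phi_\ell^\top$, summing over odd $\ell$. Then $\|K-K_q\|_F\to\varepsilon_q$, the $L^2$ error of the truncated expansion of the kernel. Moreover $\varepsilon_q\to0$ as $q\to\infty$.

Let $\Phi=[\Phi_3,\Phi_5,\dots,\Phi_q]$. Harmonics of different degrees are orthogonal, and $\|y\|$ is independent of $y/\|y\|$. Therefore

$$\Phi^\top\Phi\to I,\qquad\Phi^\top\Phi_1\to0,\qquad\Phi^\top Y/\sqrt s\to0.$$

It follows that $\|P\Phi\|_2\to0$ and $\Phi^\top Q\Phi_1\to0$. Let $G$ be obtained by projecting the columns of $Q\Phi_1$ onto the orthogonal complement of the range of $\Phi$. In spectral norm,

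$$-QK_qQ=-a_1GG^\top-\sum_{3\le\ell\le q}a_\ell\Phi_\ell\Phi_\ell^\top+o(1).$$

The first term is negative semidefinite, and its range is orthogonal to that of the sum. Thus $\operatorname{eig}_i(-QK_qQ)\to b_{(i)}$ once $q$ is large enough in terms of $i$. Apply Weyl's inequality and let $q\to\infty$. ∎

Write $X_\mu$ for the solution of (2). For $\nu>0$ define

$$T(\nu)=\sum_{\ell\in\mathcal L}d_\ell(b_\ell-\nu)_+-r(\gamma a_1+\nu).$$

**Lemma 4 (spectrum of the solution).** *Let $\mu\ge0$, possibly random, satisfy $\mu/(\lambda s)\to\nu\in[0,\infty)$. Then $\|X_\mu-YY^\top\|_F=O(\lambda s)$ w.h.p., and for every fixed $i\ge1$,*

$$\frac{\operatorname{eig}_r(X_\mu)}{\lambda s}\to\infty,\qquad\frac{\operatorname{eig}_{r+i}(X_\mu)}{\lambda s}\to(b_{(i)}-\nu)_+.$$

*If $b_{(i)}<\nu$, then $\operatorname{eig}_{r+i}(X_\mu)=0$ w.h.p. If $\nu>0$, then*

$$\frac{\operatorname{tr}X_\mu-\operatorname{tr}(YY^\top)}{\lambda s}\to T(\nu).\tag{9}$$

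*Proof.* Let $Z$ be as in (3). Projection is nonexpansive, so (4) gives w.h.p.

$$\|X_\mu-YY^\top\|_F\le\|E-\lambda Z\|_F+\|(YY^\top-\mu I)_+-YY^\top\|_F\le2\lambda s+\mu\sqrt r\le C\lambda s$$

for a constant $C$. Hence at most a fraction $C^2\lambda$ of the entries of $X_\mu-YY^\top$ exceed $\sqrt\lambda$ in absolute value. The fraction of pairs with $|\langle y_i,y_j\rangle|\le\sqrt\lambda$ also tends to zero, since $\Pr(\langle y_1,y_2\rangle=0)=0$. On all other pairs $Z_{ij}=\operatorname{sign}\langle y_i,y_j\rangle$. Thus $\|Z/s-K\|_F\to0$, and in spectral norm

$$A:=\frac{M-\lambda Z}{\lambda s}=H-K+o(1),\qquad H:=\frac{YY^\top}{\lambda s}.$$

We have $H=PHP$, and $h:=\operatorname{eig}_r(H)\to\infty$ because $\lambda\to0$. Since $\|K\|_2\le1$, for every $\theta>0$,

$$\pm(PKQ+QKP)\preceq\theta P+\theta^{-1}Q.$$

So $H-K$ lies, in the semidefinite order, between the two block-diagonal matrices

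$$(H-PKP\pm\theta P)+(-QKQ\pm\theta^{-1}Q).$$

For $\theta=h^{\pm1/2}$ and large $h$, the top $r$ eigenvalues of these matrices are those of the first block. Use $\theta=h^{-1/2}$ for the top $r$ eigenvalues and $\theta=h^{1/2}$ for the others. Together with Lemma 3, this gives

$$\operatorname{eig}_r(A)\to\infty,\qquad\sum_{j\le r}\operatorname{eig}_j(A)-\operatorname{tr}H\to-r\gamma a_1,\qquad\operatorname{eig}_{r+i}(A)\to b_{(i)}.$$

All remaining claims follow from $X_\mu=(\lambda sA-\mu I)_+$. For (9), note that $b_{(i)}<\nu$ for some fixed $i$, so w.h.p. only boundedly many eigenvalues contribute to the trace. ∎

*Proof of Theorem 2.* The rank statements in (i) follow from Lemma 4. By (8), the largest degree counted in $k_r(\nu)$ has order $\nu^{-2/r}$. Hence $k_r(\nu)$ has order $\nu^{-2(r-1)/r}$.

For (ii), (8) shows that $\sum d_\ell b_\ell$ diverges for every $r\ge2$. Thus $T$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\nu^*=T^{-1}(t)$ and fix $0<\nu_-<\nu^*<\nu_+$. By (9), w.h.p.

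$$\operatorname{tr}X_{\nu_-\lambda s}>\tau>\operatorname{tr}X_{\nu_+\lambda s}.$$

Let $\mu$ be a multiplier for Problem (1). The trace of the solution of (2) is nonincreasing in the trace weight, so feasibility forces $\mu>\nu_-\lambda s>0$. Complementary slackness then gives $\operatorname{tr}X_\mu=\tau$, and so $\mu<\nu_+\lambda s$. Therefore $\mu/(\lambda s)\to\nu^*$, and Lemma 4 applies to $X^*=X_\mu$.

Since $T(b_3)=t_*$, we have $\nu^*>b_3$ for $t<t_*$ and $\nu^*<b_3$ for $t>t_*$. W.h.p. the rank is $r$ in the first case and at least $r+d_3=\binom{r+2}3$ in the second.

It remains to show that $\nu^*>b_7$ when $t=0$ and $r\ge7$. From (6),

$$a_1=(r+1)b_3,\qquad b_7=\frac{15\,b_3}{(r+3)(r+5)}.$$

Using $\gamma\le1$ and $d_3=r(r-1)(r+4)/6$, we obtain

$$T(b_7)\ge d_3b_3-ra_1-(d_3+r)b_7=\frac{r(r+2)b_3}{6}\left(r-5-\frac{15(r+1)}{(r+3)(r+5)}\right).$$

For $r\ge7$ the bracket is at least $2-15/12>0$. Hence $b_7<\nu^*<b_3$, and w.h.p. the rank is exactly $r+d_3$. ∎

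### 3.3 Worst-case inputs

For an odd prime $p$, let

$$(C_p)_{ij}=\cos\frac{2\pi(i-j)}p,\qquad i,j\in\mathbb Z_p.$$

This is the Gram matrix of a regular $p$-gon, and it has rank two. We prove a lower bound for it that also allows a smooth convex term to be added to the entrywise penalty.

**Theorem 4.** *Let $\lambda\in(0,1)$ and $L\ge1$. Let $\psi:\mathbb R\to\mathbb R$ be even and convex, with an $(L-1)$-Lipschitz derivative. There are $c\in(0,1]$ and $p_0\ge3$, depending only on $\lambda$ and $L$, with the following property. For every prime $p\ge p_0$ and every $0\le\mu\le c\sqrt p$, the minimizer over $X\succeq0$ of*

$$\tfrac12\|X-C_p\|_F^2+\lambda\|X\|_1+\sum_{i,j}\psi(X_{ij})+\mu\operatorname{tr}X$$

*has rank at least $cp$.*

For $v:\mathbb Z_p\to\mathbb R$ let $\hat v(k)=\frac1p\sum_jv(j)e^{-2\pi\mathrm ijk/p}$, and define

$$\|v\|^2=\frac1p\sum_jv(j)^2=\sum_k|\hat v(k)|^2,\qquad[v]^2=p\sum_j\big(v(j+1)-v(j)\big)^2=\sum_k\omega_k^2|\hat v(k)|^2,$$

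where $\omega_k=2p|\sin(\pi k/p)|$. Write $|j|$ for the cyclic distance from $j$ to $0$. By Cauchy–Schwarz,

$$|v(i)-v(j)|\le[v]\sqrt{|i-j|/p}.\tag{10}$$

The circulant matrix with entries $v(i-j)$ has eigenvalues $p\hat v(k)$. The function $m(j)=\cos(2\pi j/p)$ satisfies $[m]\le\sqrt2\,\pi<4.5$.

Let $X$ be the minimizer in Theorem 4 and put $g(t)=t+\psi'(t)$. This function is odd and $L$-Lipschitz, and $g(t)-t$ is nondecreasing. The optimality conditions are (3) with

$$N=g[X]-C_p+\lambda Z+\mu I,$$

where $g$ is applied entrywise. By uniqueness $X$ is circulant. Averaging $Z$ over cyclic shifts preserves the conditions, so we may take $Z$ circulant as well.

Write $X_{ij}=x(i-j)$ and $Z_{ij}=z(i-j)$, and put

$$w=g(x)+\lambda z-m,\qquad\theta=\mu/p.$$

These functions are even, so their Fourier coefficients are real. The optimality conditions give

$$\hat x(k)\ge0,\qquad\hat w(k)+\theta\ge0,\qquad\hat x(k)\big(\hat w(k)+\theta\big)=0.\tag{11}$$

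**Lemma 5 (regularity of the solution).** *We have $[x]\le4.5$ and*

$$\max_j|x(j)|^2=x(0)^2\le(1-\lambda)^2+4.5(1-\lambda).$$

*In particular, $|x|\le3$ everywhere.*

*Proof.* Let $d=e_1-e_0$. Expanding $d^\top XNd=0$ gives

$$\langle Xd,g[X]d\rangle+\lambda\langle Xd,Zd\rangle+\mu\,d^\top Xd=\langle Xd,C_pd\rangle.$$

The first term is at least $\|Xd\|_2^2$. The second is nonnegative, by monotonicity of the subdifferential of $|\cdot|$, and the third is nonnegative too. Thus $\|Xd\|_2\le\|C_pd\|_2$, that is, $[x]\le[m]$.

Next, $\langle N,X\rangle=0$ and $\|C_p\|_\infty=1$ give $\|X\|_F^2\le(1-\lambda)\|X\|_1\le(1-\lambda)p\|X\|_F$. Hence $\|x\|\le1-\lambda$.

Semidefiniteness gives $\max|x|=x(0)$. Summing increments around the cycle and applying Cauchy–Schwarz,

$$2\Big(x(0)^2-\min_jx(j)^2\Big)\le\sum_j|x(j+1)^2-x(j)^2|\le2[x]\,\|x\|.$$

Since $\min_jx(j)^2\le\|x\|^2$, the bound follows. ∎

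Fix

$$\alpha=\frac{1-\lambda}{2L},\qquad\delta=\frac{\alpha^2}{100},\qquad h=\lceil\delta p\rceil.$$

From now on assume $\theta<\delta(1-\lambda)/4$. This holds in Theorem 4 when $c$ is small, since $\theta\le c$.

The next lemma is the main step. It shows that the dual variable $z$ is close to a function that cannot jump. We adapt Wiener's argument that a function with nonnegative Fourier coefficients is square integrable once it is square integrable near the origin (see [14]).

**Lemma 6 (regularity of the dual variable).** *For $|j|<h$ we have $x(j)\ge\alpha/2$ and $z(j)=1$. Moreover, there are a constant $\Gamma=\Gamma(\lambda,L)\ge1$ and a real function $u$ such that*

$$[u]\le\Gamma,\qquad\hat u(0)=\hat z(0),\qquad\|z-u\|\le\frac{\mu}{\lambda\delta\sqrt p}.$$

*Proof.* Let $\chi(j)=(1-|j|/h)_+$. Since $2h\le p$, this is a multiple of the autocorrelation of an interval. Thus

$$\hat\chi\ge0,\qquad\sum_k\hat\chi(k)=1,\qquad\hat\chi(0)=h/p\ge\delta,\qquad[\chi]^2=2p/h\le2/\delta.$$

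Put $v=w\chi$. By (11), for every $k$,

$$\hat v(k)+\theta=\sum_l\big(\hat w(l)+\theta\big)\hat\chi(k-l)\ge\delta\big(\hat w(k)+\theta\big)\ge0.\tag{12}$$

Suppose $x(0)<\alpha$. If $|j|<h$ then $|j|<\delta p$, and so

$$w(j)\le L\alpha+\lambda-1+2\pi^2\delta^2\le-(1-\lambda)/4.$$

This gives $\hat v(0)\le-\delta(1-\lambda)/4<-\theta$, contradicting (12). Hence $x(0)\ge\alpha$. By (10), $x(j)\ge\alpha-4.5\sqrt\delta\ge\alpha/2$ for $|j|<h$, and so $z(j)=1$ there.

It follows that $v=(g(x)+\lambda-m)\chi$ on all of $\mathbb Z_p$. Lemma 5 gives

$$[v]\le(3L+2)\sqrt{2/\delta}+4.5(L+1),\qquad[m-g(x)]\le4.5(L+1).$$

By (12), $|\hat w(k)|\le(|\hat v(k)|+\theta)/\delta$. Since $\lambda z=w+m-g(x)$, we get

$$|\hat z(k)|\le\zeta_k+\frac{\theta}{\lambda\delta},\qquad\zeta_k:=\frac1\lambda\left(\frac{|\hat v(k)|}{\delta}+\big|\hat m(k)-\widehat{g(x)}(k)\big|\right).$$

The two bounds above show that $\sum_k\omega_k^2\zeta_k^2\le\Gamma^2$ for some $\Gamma=\Gamma(\lambda,L)\ge1$.

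Set $\hat u(0)=\hat z(0)$. For $k\ne0$, let $\hat u(k)$ be the point of $[-\zeta_k,\zeta_k]$ nearest to $\hat z(k)$. These coefficients are real and even, so $u$ is real, and $[u]\le\Gamma$. Each of the $p$ coefficients of $z-u$ is at most $\theta/(\lambda\delta)$ in absolute value. Parseval's identity gives the last claim. ∎

**Lemma 7 (mean of the dual variable).** *With $\eta=\frac14\min\{\delta\alpha,\lambda/L\}$, we have $\hat z(0)\le1-\eta$.*

*Proof.* Suppose $\hat z(0)>1-\eta$. Since $z=-1$ wherever $x<0$, the function $x$ is negative on less than a fraction $\eta/2$ of the points. Lemmas 5 and 6, together with $\hat m(0)=0$, then give

$$\hat x(0)\ge\frac{\delta\alpha}2-\frac{3\eta}2>0,\qquad\hat w(0)\ge\frac\lambda2-\frac{3L\eta}2>0.$$

This contradicts (11). ∎

*Proof of Theorem 4.* Let $u$ be as in Lemma 6, and put $\varepsilon=c/(\lambda\delta)$, so that $\|z-u\|\le\varepsilon$. Let $\kappa=(\eta/(8\Gamma))^2$. None of $\delta,\eta,\Gamma,\kappa$ depends on $c$. We may therefore take $c$ small enough that

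$$\varepsilon\le\eta\sqrt\delta/2,\qquad16\varepsilon^2/\eta^2\le\kappa/2,\qquad c\le\kappa/2.$$

Take also $p_0\ge1/\kappa$.

We have $z=1$ on at least $\delta p$ points, so $u\ge1-\varepsilon/\sqrt\delta\ge1-\eta/2$ at one of them. By Lemma 7, $u\le1-\eta$ at some point. By (10), consecutive values of $u$ differ by at most $\eta/8$. Hence some $j_0$ satisfies $|u(j_0)-(1-\eta/2)|\le\eta/8$. Applying (10) again,

$$0\le u(j)\le1-\eta/4\qquad\text{whenever }|j-j_0|\le\kappa p.$$

There are at least $\kappa p$ such points. If $x(j)\ne0$ at one of them, then $z(j)=\pm1$ and so $|z(j)-u(j)|\ge\eta/4$. This can happen at no more than $16\varepsilon^2p/\eta^2\le\kappa p/2$ points. Therefore $x$ has at least $\kappa p/2$ zeros.

We now use the uncertainty principle for groups of prime order [15]: every nonzero $x:\mathbb Z_p\to\mathbb C$ satisfies

$$|\operatorname{supp}x|+|\operatorname{supp}\hat x|\ge p+1.$$

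Since $x(0)>0$, we conclude that $\operatorname{rank}X=|\operatorname{supp}\hat x|\ge\kappa p/2\ge cp$. ∎

*Proof of Theorem 3.* A diagonal input with $r$ entries larger than $\lambda+\mu$, and all others zero, gives a solution of rank $r$. Thus $\mathcal R\ge r$. Together with Theorem 1, this settles $r=1$.

For the upper bound, let $\mu>0$ and $k=\operatorname{rank}X^*$. The intersection of the range of $X^*$ with $\ker M$ has dimension at least $k-r$. By (4), every unit vector $v$ in it satisfies $v^\top Zv<-\mu/\lambda$. So $Z$ has at least $k-r$ eigenvalues below $-\mu/\lambda$. Since $\|Z\|_F^2\le n^2$, we get $k-r\le\rho^2$.

For the lower bound, rescale so that $\lambda=1/2$. Take $c$ and $p_0$ from Theorem 4 with $\psi=0$, and put $n'=\min\{n,c^2\rho^2\}$. It suffices to show $\mathcal R=\Omega(n')$, which is immediate if $n'<2p_0$.

Otherwise, Bertrand's postulate gives a prime $p\in[n'/2,n']$. Let $q=\lfloor n/p\rfloor\ge n/(2p)$, so that

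$$\mu/q\le p/\rho\le c\sqrt p.$$

Let $(X,Z,N)$ satisfy (3) for the input $C_p$ and trace weight $\mu/q$. By Theorem 4, $\operatorname{rank}X\ge cp$.

Let $J$ be the $q\times q$ all-ones matrix. For the rank-two input $C_p\otimes J$ and trace weight $\mu$, the pair $(X\otimes J,\,Z\otimes J)$ has slack matrix

$$N\otimes J+\mu I\otimes(I-J/q).$$

This matrix is positive semidefinite and annihilates $X\otimes J$, so $X\otimes J$ is optimal. Padding with zeros to dimension $n$ and applying Lemma 1 gives $\mathcal R\ge cp\ge cn'/2$. ∎

## 4 Applications to Low-rank Methods

Our results do not affect the convergence theorems of [5, 6, 7]. They identify the SVD rank that those theorems require. We now show what can still be guaranteed with SVDs of rank $r$, and then discuss three examples.

### 4.1 Applying weak proximal updates with the rank of the signal

Fix $0<\varepsilon<\|M\|_F^2$, and put

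$$\xi=\frac{\varepsilon}{\lambda n^2},\qquad\beta=1+\frac\lambda\xi,\qquad\eta=\frac1{2\beta}.$$

With exact gradients and Huber smoothing, the method of [6] applied to (2) is

$$V_t=\big[M-\lambda\operatorname{clip}(X_t/\xi)-\mu I\big]_{r,+},\qquad X_{t+1}=(1-\eta)X_t+\eta V_t,\qquad X_0=0.$$

Here $\operatorname{clip}$ truncates entries to $[-1,1]$, and $[A]_{r,+}$ is a nearest positive semidefinite matrix of rank at most $r$. Each step needs $r$ leading eigenpairs.

**Corollary 1.** *Suppose at most $r$ eigenvalues of $M$ exceed $\mu$. Whatever the rank of $X^*$, every $t\ge2\beta\ln(\|M\|_F^2/\varepsilon)$ satisfies*

$$f_{\lambda,\mu}(X_t)\le\min_{X\succeq0}f_{\sqrt r\lambda,\,\mu}(X)+\varepsilon.$$

*Proof.* Let $F$ be $f_{\lambda,\mu}$ with each absolute value replaced by the Huber function of parameter $\xi$. It is 1-strongly convex and $\beta$-smooth, and $0\le F\le f_{\lambda,\mu}\le F+\varepsilon/2$ on the cone.

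For exact gradients and this step size, Lemma 1 of [6] states that

$$F(X_{t+1})\le(1-\eta)F(X_t)+\eta F(\tilde X)$$

for any fixed feasible $\tilde X$ that is no better than $V_t$ in the proximal subproblem. Here that subproblem minimizes the distance to $M-\lambda\operatorname{clip}(X_t/\xi)-\mu I$, so every $\tilde X\succeq0$ of rank at most $r$ qualifies. Since $F(0)=\frac12\|M\|_F^2$, iterating gives $f_{\lambda,\mu}(X_t)\le f_{\lambda,\mu}(\tilde X)+\varepsilon$. Now apply (5) with $\sqrt r\lambda$ in place of $\lambda$. ∎

### 4.2 Specific examples

#### 4.2.1 Example 1: A noisy rank-one signal

Let $M=yy^\top+E$. If $\mu\ge\operatorname{eig}_1(E)$, then $\operatorname{eig}_2(M)\le\mu$, and Theorem 1 gives $\operatorname{rank}(X^*)\le1$. If $y$ is supported on $S$ and $\lambda\ge\|E\|_\infty$, Lemma 1 shows that $\mu\ge\operatorname{eig}_1(E_{SS})$ is enough. No condition on the size of the entries of $y$ is needed. Ranks above one, as in Table 1 of [6], can therefore occur only when the trace multiplier is below the top eigenvalue of the noise.

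When $\operatorname{eig}_2(M)\le\mu$, the problem also reduces to a convex problem in $n$ variables. Write $M-\mu I=aa^\top-B$ with $B\succeq0$. If $X^*\ne0$, the proof of Theorem 1 shows that $X^*=ww^\top/\langle a,w\rangle$ with $w=X^*a$. By (7), this $w$ minimizes

$$\frac{\|w\|_2^4}{2\langle a,w\rangle^2}+\frac{w^\top Bw+\lambda\|w\|_1^2}{\langle a,w\rangle}-\langle a,w\rangle$$

over the half-space $\langle a,w\rangle>0$. This function is convex, because the perspective of a convex function is convex and so is the square of a nonnegative convex function.

#### 4.2.2 Example 2: Penalties calibrated to Gaussian noise

Let $r\ge2$, and let $Y$ have $s$ independent standard Gaussian rows, with its other rows zero. Let $E$ have independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. The oracle inequality of [13] calibrates $\lambda$ to $\|E\|_\infty$ and $\mu$ to $\|E\|_2$. Accordingly, take

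$$\lambda=3\sigma\sqrt{\ln n},\qquad\mu=3\sigma\sqrt n.$$

Suppose that $\sigma\sqrt{\ln n}\to0$ and $s/\sqrt{n/\ln n}\to\infty$. Standard Gaussian bounds give Assumption 1, and $\mu/(\lambda s)\to0$. By Theorem 2(i), $\operatorname{rank}(X^*)\to\infty$ in probability. With the same $\mu$ and no $\ell_1$ term, the rank is at most $r$ w.h.p. The growth in rank is thus caused entirely by the $\ell_1$ term.

Theorem 2 also gives a remedy. The rank is exactly $r$ w.h.p. if $\mu=\nu\lambda s$ for a fixed $\nu>a_1/(r+1)$, and this threshold is sharp.

#### 4.2.3 Example 3: A noiseless rank-two signal with known trace

Consider Problem (1) with $M=C_p$, $\tau=\operatorname{tr}M=p$, and a fixed $\lambda\in[4/5,1)$. By Lemma 5, the solution with $\mu=0$ has $x(0)^2\le0.94$, so it satisfies the trace constraint. By Theorem 4 its rank is $\Omega(p)$. An SVD of rank $\operatorname{rank}(X^*)$ then computes a constant fraction of the entire spectrum.

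This example is a worst case, and Theorem 2 requires isotropic rows and $\lambda\to0$. We have not determined the rank for random inputs at a fixed large $\lambda$, nor for the nonnegative factors and nuclear-norm constraint used in the experiments of [6].
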